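# The efficiency bound for non-crossing estimates in linear quantile regression

Claude

*Autonomous unpublished manuscript*

**Summary.** A regression quantile is root-$n$ consistent at any level at which the linear model is correct, whatever happens at the other levels. We determine how much of this accuracy can be kept by a procedure that reports non-crossing curves at all levels. We assume independent and identically distributed data, a compact design, and a conditional density that is Lipschitz in the response and bounded away from 0 along the curve of interest. We prove an asymptotic lower bound for all non-crossing estimates. We also construct an estimate that attains it at every correctly specified level in a given interval $(\alpha,1-\alpha)$, without being told which levels these are. The bound exceeds the classical one exactly where a weighted linear fit to the sparsity function is negative. The loss can be arbitrarily large at single points, but in a weighted average over the design it is less than one degree of freedom. If the fitted curves must themselves be linear, a second sharp bound applies, which can be exponentially large in the number of predictors. Rearrangement can be inconsistent at a correctly specified level.

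*Keywords*: Crossing quantile curves; Efficiency bound; Misspecification; Quantile regression; Rearrangement

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, with conditional distribution function $F(y|x)$ and density $f(y|x)$. For a vector $z(x)\in\mathbb R^m$ of regressors, the linear quantile model at level $p$ states that

$$F\{z(x)^T\theta\,|\,x\}=p\quad\text{for all }x. \tag{1.1}$$

This is a statement about one level. The estimate of Koenker and Bassett (1978),

$$\tilde\theta_p\in\arg\min_{\vartheta}\sum_{i=1}^n\rho_p\{Y_i-z(X_i)^T\vartheta\},\qquad \rho_p(r)=r\{p-I(r<0)\}, \tag{1.2}$$

remains root-$n$ consistent even if no other quantile curve is linear. Such situations are ordinary. If $Y=z(X)^T\theta+\sigma(X)\varepsilon$ with a non-linear scale function $\sigma$, the model holds only at the level $P(\varepsilon\le0)$.

Write $g(x)=f\{z(x)^T\theta|x\}$, and omit the argument $X$ inside expectations. The smallest asymptotic variance for estimating $z(x)^T\theta$ under (1.1) is

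$$V_0(x)=p(1-p)\,z(x)^TM^{-1}z(x),\qquad M=E(g^2zz^T); \tag{1.3}$$

see Chamberlain (1987) and Newey and Powell (1990).

Curves that are fitted separately may cross, and many remedies have been proposed. He (1997) imposed a location–scale structure. Koenker and Ng (2005) and Bondell *et al.* (2010) added constraints to (1.2). Dette and Volgushev (2008) and Chernozhukov *et al.* (2010) used non-decreasing rearrangements. Recent work includes Shen *et al.* (2024), Ando *et al.* (2026) and Ghoshal and Chatterjee (2026). A recurring conclusion is that the repaired estimate has the same limit law as the original one, so that non-crossing appears to be free. These results assume that the model is correct at all fitted levels, or at least that the limiting curves are ordered. They do not tell us whether crossing can be removed while keeping the validity of (1.2) at a single level.

This paper answers that question. Define

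$$\gamma=M^{-1}E(gz),\qquad \kappa(x)=z(x)^T\gamma,\qquad \tau^2=E\{(1-g\kappa)^2\}. \tag{1.4}$$

Thus $\kappa$ is the least squares fit to the sparsity function $1/g$ with weights $g^2$, and $\tau^2$ is its residual mean square. Write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$. Under the conditions of Section 2 we show that the efficiency bound for non-crossing estimates is

$$V(x)=V_0(x)+p(1-p)\,\frac{\kappa^-(x)^2}{\tau^2}. \tag{1.5}$$

No non-crossing procedure can improve on $V$ throughout a neighbourhood of a given distribution and level. One explicit procedure attains $V$ at all correct levels in $(\alpha,1-\alpha)$ simultaneously. Where $\kappa(x)<0$, expression (1.5) is the classical bound for model (1.1) with $p$ *unknown*. At these points, avoiding crossings costs exactly as much as not knowing which quantile is being estimated.

Section 2 constructs the estimate, and Section 3 gives the bound and its attainment. Section 4 treats estimates that must remain linear in $z(x)$ and compares the results with earlier methods. Section 5 contains two examples. Proofs of the general results are in Appendix A.

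The closest work is that of Dette and Volgushev (2008) and Chernozhukov *et al.* (2010). The latter derived the limit law of rearranged estimates under misspecification, but gave no lower bound. The former, following Dette *et al.* (2006), inverted a function by integrating an indicator. We use this integral to turn an arbitrary non-crossing estimate into one that does not need to know the level. The classical arguments of Le Cam (1953) and Hájek (1972) then apply. Treating the level as an unknown parameter in a moment condition is familiar from Elliott *et al.* (2005). We know of no earlier efficiency bound for the class of non-crossing estimates.

## 2. Non-crossing estimates that respect a correctly specified level

Throughout, $X$ has known compact support $\mathcal X\subset\mathbb R^d$. The map $z:\mathcal X\to\mathbb R^m$ is continuous, its components are linearly independent, and its first component is 1. This covers discrete predictors, polynomials and splines with fixed knots. For a law $P$ of $(X,Y)$ and $p\in(0,1)$ we write $(P,p)\in\mathcal M$ if

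(i) $f(y|x)$ is bounded, by $\bar f$ say, and Lipschitz in $y$, uniformly in $x$;

(ii) equation (1.1) holds for some $\theta$, and $g$ is bounded away from 0.

No smoothness of $f$ in $x$ is required, and no model is imposed on the other quantile curves. An estimate $\hat q_n(u|x)$, $u\in(0,1)$, is *non-crossing* if it is non-decreasing in $u$ for every sample and every $x$. Estimates are jointly measurable in the sample and $u$, and may be randomized.

The normal equations for (1.4) give

$$E\{gz(1-g\kappa)\}=0,\qquad E(1-g\kappa)=\tau^2. \tag{2.1}$$

If $\tau=0$, then $\kappa=1/g$ almost surely, so $\kappa\ge1/\bar f$ on $\mathcal X$ by continuity. In that case all terms with denominator $\tau^2$ are read as 0.

To motivate the construction, put $\psi_i=p-I\{Y_i\le z(X_i)^T\theta\}$. For $u$ near $p$, a moment estimate with weight function $w$ satisfying $E(wgz)=z(x)$ behaves like

$$z(x)^T\theta+(u-p)E(w)+n^{-1}\sum_i w(X_i)\psi_i .$$

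So $E(w)$ is its slope as a function of the level. The efficient weight $gz^TM^{-1}z(x)$ has slope $\kappa(x)$, which may be negative. To obtain another slope $\lambda(x)$ we use

$$w_x=gz^TM^{-1}z(x)+\{\lambda(x)-\kappa(x)\}\frac{1-g\kappa}{\tau^2}. \tag{2.2}$$

By (2.1),

$$E(w_xgz)=z(x),\qquad E(w_x)=\lambda(x),\qquad E(w_x^2)=z(x)^TM^{-1}z(x)+\frac{\{\lambda(x)-\kappa(x)\}^2}{\tau^2}. \tag{2.3}$$

The choice $\lambda=\kappa^+$ leads to (1.5). We must now implement it without knowing $p$, and prevent misspecified levels from disturbing a correct one.

Fix $\alpha\in(0,\frac12)$ and put $L=\log n$. Let $A_1,\dots,A_J$ be a non-random partition of $\mathcal X$ with $J\le L$ cells, whose largest diameter tends to 0. Let $v(x)\in\mathbb R^J$ be the vector of cell indicators. The *grid* consists of the multiples of $n^{-1/2}/L$ in $[\alpha,1-\alpha]$.

*Step 1: efficient fits.* For each grid level $u$, let $r_i=Y_i-z(X_i)^T\tilde\theta_u$ and compute

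$$\begin{gathered}\hat\pi=\frac1n\sum_i v(X_i),\qquad \hat R_u=\frac1n\sum_i v(X_i)\{u-I(r_i\le0)\},\\ \hat G_u=\frac1{2n^{3/4}}\sum_i v(X_i)z(X_i)^TI(-n^{-1/4}<r_i\le n^{-1/4}).\end{gathered} \tag{2.4}$$

Put $\hat W=\operatorname{diag}\{(\hat\pi_j+L^{-2})^{-1}\}$ and $\hat M_u=\hat G_u^T\hat W\hat G_u$. Discard $u$ if $\hat M_u$ is singular. Otherwise define

$$\begin{gathered}\hat\theta_u=\tilde\theta_u+\hat M_u^{-1}\hat G_u^T\hat W\hat R_u,\qquad \hat\gamma_u=\hat M_u^{-1}\hat G_u^T\hat W\hat\pi,\\ \hat e_u=\hat\pi-\hat G_u\hat\gamma_u,\qquad \hat t_u=\frac{\hat e_u^T\hat W\hat R_u}{\hat e_u^T\hat W\hat e_u},\end{gathered} \tag{2.5}$$

where $0/0=0$.

*Step 2: correction of the slope.* With $\hat\lambda_u(x)=\max\{z(x)^T\hat\gamma_u,1/L\}$, put

$$\check q_u(x)=z(x)^T\hat\theta_u+\{\hat\lambda_u(x)-z(x)^T\hat\gamma_u\}\,\hat t_u. \tag{2.6}$$

*Step 3: screening.* Call $u$ *accepted* if

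$$\|\hat R_u\|_1\le n^{-9/20}\quad\text{and}\quad\sup_x|\check q_u(x)-z(x)^T\tilde\theta_u|\le n^{-9/20}. \tag{2.7}$$

Call an accepted level $u$ *retained* if $(u'-u)(\check q_{u'}-\check q_u)\ge0$ on $\mathcal X$ for every accepted $u'$. Retained curves do not cross each other.

*Step 4: the remaining levels.* Let $q_n^\circ$ be any non-crossing estimate, for example that of Dette and Volgushev (2008). For $u\in(0,1)$, let $\underline q(u|x)$ be the maximum of $\check q_{u'}(x)$ over retained $u'\le u$. Let $\overline q(u|x)$ be the minimum over retained $u'\ge u$. Empty maxima and minima are $-\infty$ and $+\infty$. The final estimate is

$$q_n^*(u|x)=\min\big[\overline q(u|x),\ \max\{\underline q(u|x),\,q_n^\circ(u|x)\}\big]. \tag{2.8}$$

It is non-crossing for every sample and equals $\check q_u$ at each retained level.

*Remark 1.* The statistic $\hat\theta_u$ is a one-step moment estimate with cell indicators as instruments, in the spirit of Chamberlain (1987), and $\hat G_u$ is a kernel estimate of the type used by Powell (1991). When $\tau>0$, the statistic $\hat t_u$ estimates the distance $u-p$ from a nearby correct level. The tuning constants are chosen to keep the proofs short. We make no claim about their merits in small samples.

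## 3. Asymptotic results

For $(P,p)\in\mathcal M$, let $N_\delta$ be the set of pairs $(P',p')\in\mathcal M$ that have the same law of $X$ and satisfy

$$|p'-p|\le\delta,\qquad |f'(y|x)-f(y|x)|\le\delta f(y|x)\quad\text{for all }x,y.$$

Here $f'$ is the conditional density under $P'$, and $\theta'$ denotes the corresponding coefficient in (1.1). A *loss* is a bounded, even function $\ell\ge0$ that is non-decreasing on $[0,\infty)$. The variable $Z$ is standard normal.

**Theorem 1.** Let $(P,p)\in\mathcal M$ and $x\in\mathcal X$. For every sequence of non-crossing estimates $\hat q_n$, every loss $\ell$ and every $\delta>0$,

$$\sup_{(P',p')\in N_\delta}\ \limsup_{n\to\infty}\ E_{P'}\,\ell\big[\sqrt n\{\hat q_n(p'|x)-z(x)^T\theta'\}\big]\ \ge\ E\,\ell\{V(x)^{1/2}Z\}. \tag{3.1}$$

The same bound holds with $\liminf_n\sup_{N_\delta}$ in place of $\sup_{N_\delta}\limsup_n$.

**Theorem 2.** The estimate (2.8) has the following properties.

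(a) Let $(P,p)\in\mathcal M$ with $\alpha<p<1-\alpha$, and define $w_x$ by (2.2) with $\lambda=\kappa^+$. Uniformly in $x\in\mathcal X$ and in bounded $t$,

$$\sqrt n\{q_n^*(p+t/\sqrt n\,|\,x)-z(x)^T\theta\}=t\lambda(x)+\frac1{\sqrt n}\sum_{i=1}^nw_x(X_i)\psi_i+o_P(1). \tag{3.2}$$

In particular $\sqrt n\{q_n^*(p|x)-z(x)^T\theta\}\xrightarrow{\mathcal D}\mathcal N\{0,V(x)\}$. For this estimate the left-hand side of (3.1) converges to the right-hand side as $\delta\to0$.

(b) Suppose instead that $F(y|x)$ is jointly continuous, that it is strictly increasing in $y$ where $0<F<1$, and that (1.1) fails at level $p$ for every $\theta$. If $q_n^\circ(p|x)$ is consistent for the $p$th conditional quantile at $x$, then

$$P\{q_n^*(p|x)=q_n^\circ(p|x)\}\to1 .$$

The next result describes the size of the second term in (1.5).

**Proposition 1.**

(a) For every $(P,p)\in\mathcal M$,
$$E(g^2V_0)=m\,p(1-p),\qquad E(g^2V)<(m+1)\,p(1-p).$$

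(b) If the model is saturated, that is if $z$ takes exactly $m$ values, then $V=V_0$ for every pair in $\mathcal M$. Otherwise, for every law of $X$ with support $\mathcal X$ and every $p$, there are a pair $(P,p)\in\mathcal M$ with this design and a point $x$ such that $V(x)>V_0(x)$.

*Remark 2.* In (3.1) the distribution and the level are fixed before $n\to\infty$, and no regularity of the estimate is assumed. Suppose that a non-crossing estimate has a centred normal limit at rate $\sqrt n$ for every pair in some $N_\delta$, and that its limiting variance is continuous at $(P,p)$. Then this variance is at least $V(x)$. By Proposition 1(b), a non-crossing estimate can have the classical efficient limit law throughout $\mathcal M$ only in a saturated model.

*Remark 3.* If $p$ in (1.1) is unknown, the information matrix for $(\theta,p)$ is

$$\frac1{p(1-p)}\begin{pmatrix}M&-E(gz)\\-E(gz)^T&1\end{pmatrix}.$$

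For $\tau>0$, the upper left block of its inverse is $p(1-p)(M^{-1}+\gamma\gamma^T/\tau^2)$. This gives the interpretation of (1.5) stated in Section 1. The proof explains the agreement. When $\kappa(x)<0$, the level and the quantile move in opposite directions along the least favourable path. Along such a path a non-crossing estimate gains nothing from being told the level (Lemma 1).

*Remark 4.* It matters that $N_\delta$ contains levels other than $p$. Theorem 1 does not constrain a procedure that reports only a fixed finite set of levels. Nor does it prevent efficiency at one level chosen in advance. It shows that such a preference cannot be extended to an interval of levels.

*Remark 5.* The screening step does not make $q_n^*$ irregular within the model. Its limit law is unchanged under the local perturbations of the curve and the level that are used for the lower bound; see the end of Appendix A.3.

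## 4. Non-crossing linear fits and rearrangements

The curves (2.6) may have kinks. Constrained methods, such as that of Bondell *et al.* (2010), instead return linear fits $z(x)^T\hat\vartheta_n(u)$. These are non-crossing exactly when the increments of $u\mapsto\hat\vartheta_n(u)$ lie in the cone

$$K=\{b\in\mathbb R^m:\ z(x)^Tb\ge0\text{ for all }x\in\mathcal X\}.$$

Fix a positive definite matrix $B$ and put $|b|_B^2=b^TBb$. For $B=E(zz^T)$ this is the integrated squared error of the curve. Let $\Pi$ be the projection onto $K$ in this norm.

**Theorem 3.** Let $(P,p)\in\mathcal M$.

(a) For every sequence of non-crossing linear fits and every $\delta>0$,

$$\lim_{a\to\infty}\ \sup_{N_\delta}\ \limsup_{n\to\infty}E_{P'}\min\{a,\ n|\hat\vartheta_n(p')-\theta'|_B^2\}\ \ge\ p(1-p)\Big\{\operatorname{tr}(BM^{-1})+\frac{|\Pi\gamma-\gamma|_B^2}{\tau^2}\Big\}. \tag{4.1}$$

(b) In Step 2 use $\hat\lambda_u(x)=z(x)^T\Pi_n\hat\gamma_u$, where $\Pi_n$ is the projection in the same norm onto $\{b:z^Tb\ge1/L\text{ on }\mathcal X\}$. In Step 4 use the curve of the nearest retained level, or 0 if there is none. This defines a non-crossing linear fit $z^T\vartheta_n^*$. If $\alpha<p<1-\alpha$, it satisfies (3.2) with $\lambda=z^T\Pi\gamma$, and

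$$\sqrt n\{\vartheta_n^*(p)-\theta\}\xrightarrow{\mathcal D}\mathcal N\Big[0,\ p(1-p)\Big\{M^{-1}+\frac{(\Pi\gamma-\gamma)(\Pi\gamma-\gamma)^T}{\tau^2}\Big\}\Big].$$

For this estimate the left-hand side of (4.1) converges to the right-hand side as $\delta\to0$.

The relation to earlier methods is as follows.

(a) If (1.1) holds at all levels near $p$, differentiation with respect to the level shows that $1/g$ is linear in $z$. Then $\tau=0$ and both bounds reduce to the classical ones. This agrees with the equivalence results for correctly specified models in Neocleous and Portnoy (2008), Bondell *et al.* (2010) and Chernozhukov *et al.* (2010).

(b) Chernozhukov *et al.* (2010) proved that rearrangement never increases the $L^r$ error over the levels, for $1\le r\le\infty$. This does not protect an individual level. In Section 5.1 rearrangement turns a root-$n$ consistent estimate into an inconsistent one.

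(c) Dette and Volgushev (2008) observed that a structured method can beat their estimate when its model holds and can fail badly otherwise. Under the conditions of Theorem 2, the two advantages can be combined level by level. With their estimate as $q_n^\circ$, the curves (2.8) attain (1.5) at the linear levels and inherit its limit law at the others.

(d) By Proposition 1(a), curves of free form pay less than one extra parameter on average. Section 5.2 shows that linear fits have no such guarantee.

## 5. Examples

In both examples $Y=\sigma(X)\varepsilon$. The error $\varepsilon$ is independent of $X$ and normal, with distribution function $F_\varepsilon$, $p$th quantile 0 and density 1 at 0. Then $(P,p)\in\mathcal M$ with $\theta=0$ and $g=1/\sigma$.

### 5.1. A rare design point

Let $z(x)=(1,x)^T$. Let $X$ take the values $0,1,2$ with probabilities $(1-\omega)/2$, $(1-\omega)/2$, $\omega$, and let $\sigma$ take the values $3,1,1$. Put $a=26\omega/(1-\omega)$. By (2.1), the vector with entries $P(X=x)g(x)\{1-g(x)\kappa(x)\}$ is proportional to $(1,-2,1)$. Solving gives

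$$\kappa(2)=\frac{a-1}{a+1},\qquad \tau^2=\frac{4\omega}{1+a},\qquad V_0(2)=\frac{p(1-p)\,a}{\omega(1+a)} .$$

Hence, for $\omega<1/27$,

$$V(2)=\frac{p(1-p)(1+a)}{4\omega},\qquad \frac{V(2)}{V_0(2)}=\frac{(1+a)^2}{4a}.$$

The ratio is about 1.5 for $\omega=0.01$ and about 10 for $\omega=0.001$. It is unbounded as $\omega\to0$.

There are two natural estimates at $x=2$. One is the sample quantile there, which has slope 1 in the level. The other extrapolates the sample quantiles at 0 and 1, and has slope $2-3=-1$. The classical efficient estimate weights them by their precisions. The best non-crossing estimate can give the extrapolation only weight $\frac12$, however precise it is.

The asymptotic variance of the Koenker–Bassett estimate at $x=2$ is continuous in $(P,p)$ and tends to $26p(1-p)$ as $\omega\to0$. By Remark 2, for small $\omega$ no non-crossing estimate can reproduce even this limit law throughout a neighbourhood.

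Now consider rearrangement, with $p>\frac12$. Let $Q_u(x)$ be the probability limit of $z(x)^T\tilde\theta_u$. Its first-order conditions give

$$|F\{Q_u(x)|x\}-u|\le 4\omega/(1-\omega),\qquad x=0,1.$$

Therefore $Q_u(2)=2Q_u(1)-Q_u(0)\to-F_\varepsilon^{-1}(u)$ as $\omega\to0$. Choose $y>0$ with $1-F_\varepsilon(-y)<p$. By Fatou's lemma, for small $\omega$ the set $\{u:Q_u(2)\le y\}$ has measure less than $p$. For such $\omega$, with probability tending to 1,

$$\int_0^1I\{z(2)^T\tilde\theta_u\le y\}\,du<p .$$

On this event the rearranged estimate at level $p$ is at least $y$, although the true quantile is 0. It is therefore inconsistent.

### 5.2. Many predictors

Let $X$ be uniform on $\{-1,1\}^d$ and $z(x)=(1,x^T)^T$, so that $B=E(zz^T)$ is the identity. Let $\bar x$ be the mean of the co-ordinates of $x$, and let $\sigma(x)$ be $1+2\bar x$ truncated to $[\frac12,\frac32]$. Put $\gamma^0=(1,2/d,\dots,2/d)^T$.

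The function $1-gz^T\gamma^0$ is bounded by 3 in absolute value and vanishes for $|\bar x|\le\frac14$. Equation (2.1) and Hoeffding's inequality give

$$\tau^2+(\gamma-\gamma^0)^TM(\gamma-\gamma^0)=E\{(1-gz^T\gamma^0)^2\}\le18e^{-d/32}.$$

Since $g\ge\frac23$, it follows that $|\gamma-\gamma^0|^2\le41e^{-d/32}$. At $x=(-1,\dots,-1)$ we have $z(x)^T\gamma^0=-1$, so $\gamma^0$ is at distance at least $(d+1)^{-1/2}$ from $K$. For large $d$, the bound (4.1) is therefore at least

$$p(1-p)\,\frac{e^{d/32}}{72(d+1)} .$$

In contrast, Proposition 1(a) gives $E\{V(X)\}\le\frac94(d+2)p(1-p)$ for the estimate (2.8). Here $d$ is fixed while $n\to\infty$. Although the scale varies only by a factor of 3, the optimal integrated risk constant is exponential in $d$ for non-crossing linear fits. For the non-crossing curves (2.8) it is at most linear.

## Appendix A: Proofs

### A.1. Two lemmas

**Lemma 1.** Let $\phi$ be non-increasing on a bounded interval $(s_-,s_+)$, and put

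$$\hat s=s_-+\int_{s_-}^{s_+}I\{\phi(s)\ge s\}\,ds .$$

Then $|\hat s-s|\le|\phi(s)-s|$ for every $s\in(s_-,s_+)$.

*Proof.* The set $\{s:\phi(s)\ge s\}$ is an initial segment with end point $\hat s$. If $s<s'<\hat s$, then $\phi(s)\ge\phi(s')\ge s'$, so $\phi(s)\ge\hat s>s$. If $\hat s<s'<s$, then $\phi(s)\le\phi(s')<s'$, so $\phi(s)\le\hat s<s$. ∎

The second lemma is the classical Hájek–Le Cam bound in integrated form.

**Lemma 2.** Let $\{Q_s:s_-<s<s_+\}$ be differentiable in quadratic mean, with Fisher information $0<I_s\le\bar I$. For any estimates $\hat s_n$ and any loss $\ell$,

$$\liminf_n\int_{s_-}^{s_+}E_s\,\ell\{\sqrt n(\hat s_n-s)\}\,ds\ \ge\ (s_+-s_-)\,E\,\ell(\bar I^{-1/2}Z).$$

*Proof.* Denote the risk by $r_n(s)$, extended by 0 outside the interval. Let $\varphi$ be the $\mathcal N(0,\sigma^2)$ density. Then

$$\int r_n(s)\,ds=\iint r_n(s+a/\sqrt n)\varphi(a)\,da\,ds .$$

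Fix $s\in(s_-,s_+)$ and $C>0$, and let $\Lambda_n(a)$ be the likelihood ratio of $s+a/\sqrt n$ to $s$. For large $n$ the inner integral is at least

$$E_s\inf_{c\in\mathbb R}\int_{-C}^C\ell(c-a)\min\{\Lambda_n(a),C\}\varphi(a)\,da .$$

Differentiability in quadratic mean implies that $\log\Lambda_n(a)=a\Delta_n-a^2I_s/2+o_P(1)$, where $\Delta_n\xrightarrow{\mathcal D}\mathcal N(0,I_s)$ (van der Vaart (1998), Theorem 7.2). By bounded convergence the $o_P(1)$ term can be dropped. What remains is the expectation of a bounded continuous function of $\Delta_n$.

Letting $n\to\infty$ and then $C\to\infty$ yields the Bayes risk in the normal location problem with prior $\varphi$. The posterior there is normal, so this risk is $E\ell\{(I_s+\sigma^{-2})^{-1/2}Z\}$. Apply Fatou's lemma in $s$ and let $\sigma\to\infty$. ∎

### A.2. Proof of Theorems 1 and 3(a)

*A submodel.* Fix $\eta>0$. Choose $\Psi\in C^2[0,1]$ with $\Psi(0)=\Psi(1)=0$, $\Psi(p)>0$ and

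$$\int_0^1\Psi'(u)^2du\Big/\Psi(p)^2\le\frac{1+\eta}{p(1-p)} .$$

Such a function is obtained by smoothing $\min(u,p)-up$, for which the ratio is $1/\{p(1-p)\}$.

For $h=(b,t)$ in a small open ball $H\subset\mathbb R^{m+1}$ about 0, put $u_b(x)=F\{z(x)^T(\theta+b)|x\}$. Keep the law of $X$ and define $P_h$ by

$$F_h(y|x)=F(y|x)+a_h(x)\Psi\{F(y|x)\},\qquad a_h(x)=\frac{p+t-u_b(x)}{\Psi\{u_b(x)\}} . \tag{A.1}$$

Then $F_h\{z(x)^T(\theta+b)|x\}=p+t$. The conditional density is $f\{1+a_h\Psi'(F)\}$, which is Lipschitz in $y$, and $a_h=O(|h|)$ uniformly in $x$. Thus $(P_h,p+t)\in N_\delta$ if $H$ is small enough.

The ratio $1+a_h\Psi'(F)$ is bounded away from 0 and continuously differentiable in $h$, with bounded derivative. Hence the family is differentiable in quadratic mean, with continuous information (van der Vaart (1998), Lemma 7.6). At $h=0$ the score in direction $(b,t)$ is

$$(t-gz^Tb)\,\Psi'(U)/\Psi(p), \tag{A.2}$$

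where $U=F(Y|X)$ is uniform and independent of $X$.

*The least favourable direction.* Let $c\in\mathbb R^m\setminus\{0\}$, and let $T_n(u)$ be real statistics. We treat two cases together.

- If $T_n$ is arbitrary, we take $\mu=0$.
- If $T_n$ is non-decreasing in $u$ and $c^Tb\ge0$ on $K$, we may take $\mu=(c^T\gamma)^-/\tau^2$. When $\tau=0$ we have $\gamma\in K$, and $\mu=0$.

Put

$$\beta=c^TM^{-1}c+\mu^2\tau^2,\qquad h_0=(b_0,t_0)=\beta^{-1}(M^{-1}c-\mu\gamma,\ -\mu).$$

In both cases $-\mu c^T\gamma=\mu^2\tau^2$, so $c^Tb_0=1$. Moreover

$$gz^Tb_0-t_0=\beta^{-1}\{gz^TM^{-1}c+\mu(1-g\kappa)\},$$

which has second moment $1/\beta$ by (2.1). By (A.2), after shrinking $H$, the information in direction $h_0$ is positive and at most $(1+\eta)^2/\{p(1-p)\beta\}$ throughout $H$.

*Removing the level.* Consider a chord $h=(b',t')+sh_0$ of $H$. Along it,

$$T_n(p+t)-c^T(\theta+b)=\phi(s)-s,\qquad \phi(s)=T_n(p+t'-s\mu/\beta)-c^T(\theta+b').$$

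The function $\phi$ is non-increasing in both cases, and it can be computed from the sample without knowing the true $s$. Lemma 1 therefore provides an estimate $\hat s_n$ of $s$ whose absolute error never exceeds $|\phi(s)-s|$.

Apply Lemma 2 to $\hat s_n$, and integrate over the parallel chords by Fubini's theorem and Fatou's lemma. This gives

$$\liminf_n\frac1{|H|}\int_HE_h\,\ell\big[\sqrt n\{T_n(p+t)-c^T(\theta+b)\}\big]\,dh\ \ge\ E\,\ell\Big[\frac{\{p(1-p)\beta\}^{1/2}}{1+\eta}Z\Big]. \tag{A.3}$$

The left-hand side is at most $\liminf_n\sup_H$ of the risk. Since $\ell$ is bounded, Fatou's lemma shows that it is also at most $\sup_H\limsup_n$ of the risk.

For Theorem 1 take $c=z(x)$ and $T_n=\hat q_n(\cdot|x)$ in the second case. Then $p(1-p)\beta=V(x)$, and we let $\eta\to0$.

For Theorem 3(a), choose a $B$-orthonormal basis $\nu_1,\dots,\nu_m$, with $\nu_1$ a positive multiple of $\Pi\gamma-\gamma$ if $\gamma\notin K$. Put $c_k=B\nu_k$. Then

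$$\sum_k c_k^TM^{-1}c_k=\operatorname{tr}(BM^{-1}),\qquad \min(a,|b|_B^2)\ge\sum_k\min\{a/m,(c_k^Tb)^2\}.$$

If $\gamma\notin K$, the properties of the projection onto a cone give $c_1^Tb\ge0$ on $K$ and $c_1^T\gamma=-|\Pi\gamma-\gamma|_B$. In particular $c_1^T\hat\vartheta_n(u)$ is non-decreasing.

Apply (A.3) to each $T_n=c_k^T\hat\vartheta_n$, with the same ball $H$. Use the second case for $k=1$ if $\gamma\notin K$, and the first case otherwise. Add the $m$ inequalities and pass to the supremum as before. Letting $\eta\to0$ and $a\to\infty$ gives (4.1). ∎

### A.3. Proof of Theorems 2(a) and 3(b)

Put $\rho_n=n^{-2/5}$, $\epsilon_n=n^{-9/20}$ and $b_u=\tilde\theta_u-\theta$. We use the norm $\|b\|=\sup_x|z(x)^Tb|$. We write $\tilde O(a_n)$ for a term that is $O_P(a_nL^C)$ for some constant $C$, uniformly in $x$ and in the levels considered. Inequalities involving the sample are asserted with probability tending to 1, simultaneously for those levels.

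Let $P_n$ be the empirical measure. For a VC-subgraph class with envelope $\Phi$,

$$E\sup_\phi|(P_n-P)\phi|\le Cn^{-1/2}\|\Phi\|_{L^2(P)},$$

where $C$ depends only on the VC index (van der Vaart and Wellner (1996), Theorems 2.6.7 and 2.14.1). Apply this to each of the $J\le L$ cells. With $\pi=E(v)$ we obtain $\|\hat\pi-\pi\|_1=O_P(Ln^{-1/2})$ and, in the entrywise $\ell_1$-norm,

$$\sup_\vartheta\big\|(P_n-P)\{vz^TI(Y\le z^T\vartheta)\}\big\|_1=O_P(Ln^{-1/2}), \tag{A.4}$$

$$\sup_{\|\vartheta-\theta\|\le C\rho_n}\big\|(P_n-P)[v\{I(Y\le z^T\vartheta)-I(Y\le z^T\theta)\}]\big\|_1=\tilde O(n^{-7/10}). \tag{A.5}$$

For (A.5) the envelope is $I(|Y-z^T\theta|\le C\rho_n)$.

*Step 1: distant accepted curves lie on the correct side.* By (2.7) and (A.4), every accepted $u$ satisfies

$$\sum_j\Big|\int_{A_j}[F\{z(x)^T\tilde\theta_u|x\}-u]\,dP_X(x)\Big|\le2\epsilon_n . \tag{A.6}$$

For each $\eta>0$ there is a constant $c_\eta>0$ with the following property. For large $n$, every $x^*\in\mathcal X$ has an associated union of cells $A$ such that

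$$P_X(A)\ge c_\eta,\qquad |z(x)^Tb-z(x^*)^Tb|\le\eta\|b\|\quad(x\in A,\ b\in\mathbb R^m).$$

Indeed, take the cells that meet a small ball of fixed radius about $x^*$. The second property follows from uniform continuity of $z$. The first holds because balls of fixed radius centred in a compact support have probabilities bounded away from 0. By (A.6), the average of $F(z^T\tilde\theta_u|\cdot)$ over $A$ is within $2\epsilon_n/c_\eta$ of $u$.

Take $\eta=\frac12$ and $x^*$ with $|z(x^*)^Tb_u|=\|b_u\|$. On $A$, the function $z^Tb_u$ has constant sign and modulus at least $\|b_u\|/2$. Since $\alpha\le u\le1-\alpha$, it follows that

$$P(|Y-z^T\theta|\ge s)\ge\alpha c_{1/2}/2\quad\text{at }s=\|b_u\|/2 .$$

Hence $\|b_u\|$ is bounded by a constant. For bounded $s$, conditions (i) and (ii) give $|F(z^T\theta+s|x)-p|\ge c|s|$ with $c>0$. Using the same set $A$ again, we obtain a constant $C_1$ with

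$$\|b_u\|\le C_1(|u-p|+\epsilon_n). \tag{A.7}$$

Now let $u-p>\rho_n$, so that $\|b_u\|\le2C_1(u-p)$. Suppose that $z(x^*)^Tb_u\le(u-p)/(4\bar f)$ at some point $x^*$, and take $\eta=1/(8C_1\bar f)$. On the associated set $A$ we have $z^Tb_u\le(u-p)/(2\bar f)$, and hence

$$F(z^T\tilde\theta_u|\cdot)\le u-(u-p)/2 .$$

This contradicts (A.6), because $\epsilon_n=o(\rho_n)$. The case $u-p<-\rho_n$ is symmetric. With (2.7) we conclude that every accepted $u$ with $|u-p|>\rho_n$ satisfies

$$\operatorname{sign}(u-p)\,(\check q_u-z^T\theta)\ge\rho_n/(4\bar f)-\epsilon_n\quad\text{on }\mathcal X. \tag{A.8}$$

*Step 2: population quantities.* Put $G=E(gvz^T)$ and $W=\operatorname{diag}\{(\pi_j+L^{-2})^{-1}\}$. Define $M_n$, $\gamma_n$ and $e_n$ from $G$, $W$ and $\pi$ as in Step 1 of Section 2. Put $\kappa_n=z^T\gamma_n$ and $\tau_n^2=e_n^TWe_n$.

The operator $S_n\phi=v^TWE(v\phi)$ averages $\phi$ over each cell $A_j$ and multiplies the result by $\pi_j/(\pi_j+L^{-2})$. It is a contraction of $L^2(P_X)$. The mean of this factor is at least $1-J/L^2\to1$, and the cells shrink. Thus $S_n\phi\to\phi$ for continuous $\phi$, and therefore for all $\phi\in L^2(P_X)$. Since

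$$M_n=E\{S_n(gz)\,gz^T\},\qquad G^TW\pi=E\{S_n(gz)\},\qquad \tau_n^2=E\{(1-g\kappa_n)S_n(1-g\kappa_n)\},$$

we have $M_n\to M$, $\gamma_n\to\gamma$ and $\tau_n\to\tau$.

Let $\lambda_n$ be obtained from $\gamma_n$ by the rule that produces $\hat\lambda_u$ from $\hat\gamma_u$. In both theorems this rule is Lipschitz, uniformly in $n$. It leaves unchanged any linear function that is at least $1/L$ on $\mathcal X$. Also $\lambda_n\ge1/L$, and $\lambda_n\to\lambda$ uniformly. For Theorem 3(b), the last assertion holds because the set defining $\Pi_n$ is $K+(1/L,0,\dots,0)^T$.

*Step 3: expansion near $p$.* Call a grid level *near* if $|u-p|\le\rho_n$ and $\|b_u\|\le2C_1\rho_n$. By (A.7), every accepted level with $|u-p|\le\rho_n$ is near. Let

$$\xi=n^{-1}\sum_i v(X_i)\psi_i=\tilde O(n^{-1/2}).$$

For near levels, (A.4), (A.5) and the Lipschitz condition give

$$\hat R_u=\xi+(u-p)\pi-Gb_u+\tilde O(n^{-7/10}),\qquad \hat G_u=G+\tilde O(n^{-1/4}). \tag{A.9}$$

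The entries of $W$ and $\hat W$ are at most $L^2$, and $\hat W-W=\tilde O(n^{-1/2})$. Hence $\hat M_u$ is invertible, and $\hat M_u^{-1}$, $\hat\gamma_u$, $\hat e_u$ and $\hat\lambda_u$ differ from $M_n^{-1}$, $\gamma_n$, $e_n$ and $\lambda_n$ by $\tilde O(n^{-1/4})$. As $\hat R_u=\tilde O(\rho_n)$, we obtain

$$\hat\theta_u=\theta+M_n^{-1}G^TW\xi+(u-p)\gamma_n+\tilde O(n^{-13/20}).$$

If $\tau>0$, the identities $e_n^TWG=0$ and $e_n^TW\pi=\tau_n^2$ give likewise

$$\hat t_u=u-p+e_n^TW\xi/\tau_n^2+\tilde O(n^{-13/20}).$$

Substitution in (2.6) yields

$$\check q_u=z^T\theta+\zeta_n+(u-p)\lambda_n+\tilde O(n^{-13/20}), \tag{A.10}$$

where

$$\zeta_n=z^TM_n^{-1}G^TW\xi+(\lambda_n-\kappa_n)\,e_n^TW\xi/\tau_n^2$$

does not depend on $u$. If $\tau=0$, then $\kappa\ge1/\bar f$. The correction in (2.6) then vanishes for all near levels, and $\lambda_n=\kappa_n$. So (A.10) holds with the second term of $\zeta_n$ omitted.

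We have

$$G^TW\xi=\frac1n\sum_iS_n(gz)(X_i)\psi_i,\qquad e_n^TW\xi=\frac1n\sum_iS_n(1-g\kappa_n)(X_i)\psi_i .$$

Since $E(\psi_i|X_i)=0$, the $L^2$-convergence in Step 2 implies that, uniformly in $x$,

$$\sqrt n\,\zeta_n(x)=n^{-1/2}\sum_iw_x(X_i)\psi_i+o_P(1). \tag{A.11}$$

*Step 4: the levels closest to $p$ are retained.* Call a grid level *central* if $|u-p|\le Ln^{-1/2}$. The convex criterion (1.2) at level $u$, divided by $n$, has subgradient

$$D_u(\vartheta)=P_n[z\{I(Y\le z^T\vartheta)-u\}].$$

For central $u$ and $\|b\|=L^2n^{-1/2}$, conditions (i) and (ii) and (A.4) give

$$b^TD_u(\theta+b)\ge c\|b\|^2-\|b\|\,O_P(Ln^{-1/2})>0 .$$

By convexity, $\|b_u\|\le L^2n^{-1/2}$. So central levels are near. By (A.9) and (A.10), both statistics in (2.7) are $\tilde O(n^{-1/2})$, and central levels are accepted.

Let $u$ be central and let $u'\ne u$ be accepted. If $|u'-p|>\rho_n$, the two curves are correctly ordered by (A.8), because $\check q_u-z^T\theta=\tilde O(n^{-1/2})$. Otherwise $u'$ is near, and

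$$\check q_{u'}-\check q_u=(u'-u)\lambda_n+\tilde O(n^{-13/20}).$$

The first term has modulus at least $n^{-1/2}L^{-2}$, so it determines the sign. Thus all central levels are retained.

*Step 5: conclusion.* For bounded $t$, either estimate at level $p+t/\sqrt n$ lies between the curves of two adjacent central levels. The grid spacing is $o(n^{-1/2})$, so (A.10) and (A.11) give (3.2). The limit laws follow from the central limit theorem, (2.1) and (2.3).

It remains to show that the bounds are continuous at $(P,p)$. For $(P',p')\in N_\delta$ we have $|F(z^T\theta'|x)-p|\le2\delta$. Hence $\theta'-\theta$ and $\sup_x|g'(x)-g(x)|$ are $O(\delta)$, where $g'$ is the analogue of $g$ for $(P',p')$. So $M$, $\gamma$ and $\tau$ are continuous. The terms with denominator $\tau^2$ are continuous if $\tau>0$. If $\tau=0$, they vanish throughout $N_\delta$ for small $\delta$, because $\kappa\ge1/\bar f$. Applying the limit laws to each pair in $N_\delta$ now shows that (3.1) and (4.1) are attained as $\delta\to0$. ∎

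For Remark 5, note that the covariance of $w_x(X_i)\psi_i$ with the score (A.2) is

$$E\{w_x(gz^Tb-t)\}=z(x)^Tb-t\lambda(x).$$

By Le Cam's third lemma, under $P_{h/\sqrt n}$ the left-hand side of (3.2) has a normal limit with unchanged variance and mean $z(x)^Tb$. This mean is exactly the shift of the target.

### A.4. Proof of Theorem 2(b)

Let $q(u|x)$ be the conditional quantile function. It is jointly continuous and strictly increasing in $u$.

Inequality (A.6) did not use the model. Neither did the argument that bounds $\|b_u\|$ by a constant, which applies with $\theta=0$. Hence any sequence of pairs $(u_n,\vartheta_n)$ that satisfies (A.6), with $u_n\in[\alpha,1-\alpha]$, is bounded.

Let $(u,\vartheta)$ be a limit point of such a sequence, and put $r(x)=F\{z(x)^T\vartheta|x\}-u$. Along a subsequence the integrands in (A.6) converge uniformly to the continuous function $r$. Since the cells shrink,

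$$\sum_j\Big|\int_{A_j}r\,dP_X\Big|\to E|r| .$$

Thus $r=0$ on $\mathcal X$. This means that $z^T\vartheta=q(u|\cdot)$, and in particular $u\ne p$.

It follows that, for some $\eta>0$ and with probability tending to 1, all accepted levels satisfy $|u-p|\ge\eta$. By (2.7), it also follows that $\check q_u(x)-q(u|x)=o_P(1)$ uniformly over accepted levels. Therefore

$$\underline q(p|x)\le q(p-\eta|x)+o_P(1),\qquad \overline q(p|x)\ge q(p+\eta|x)-o_P(1).$$

A consistent estimate $q_n^\circ(p|x)$ lies between $\underline q(p|x)$ and $\overline q(p|x)$ with probability tending to 1. ∎

### A.5. Proof of Proposition 1

(a) We have $E(g^2z^TM^{-1}z)=m$. Where $\kappa<0$, we have $(1-g\kappa)^2>(g\kappa^-)^2$. Hence $E\{(g\kappa^-)^2\}$ is either 0 or strictly less than $\tau^2$.

(b) In a saturated model, $\kappa=E(g|z)/E(g^2|z)>0$.

Otherwise choose $m+1$ distinct values $z_0,\dots,z_m$ of $z$ that span $\mathbb R^m$, and a non-trivial relation $\sum_kc_kz_k=0$. All these vectors have first co-ordinate 1, so at least three coefficients are non-zero. Two of them have the same sign, and we may assume that $c_0,c_1>0$. Then $z_1,\dots,z_m$ is a basis. Choose $\gamma$ with $z_k^T\gamma=1$ for $k\ge2$, and with $z_1^T\gamma\ge1$ so large that $z_0^T\gamma<0$.

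We construct $g$ for which this $\gamma$ is the vector in (1.4). Put $\kappa=z^T\gamma$ and $A=\{x:\kappa(x)>\frac12\}$. This set is open in $\mathcal X$ and $z(A)$ contains a basis, so $E(zz^TI_A)$ is non-singular. For small $\epsilon>0$ define

$$b=-E(zz^TI_A)^{-1}E\{z(\epsilon-\epsilon^2\kappa)I_{A^c}\}=O(\epsilon).$$

Let $g=\epsilon$ outside $A$, and

$$g=\frac{1+(1-4\kappa z^Tb)^{1/2}}{2\kappa}\quad\text{on }A .$$

Then $g$ is bounded away from 0 and $\infty$, and $g-g^2\kappa=z^Tb$ on $A$. Hence $E\{gz(1-g\kappa)\}=0$, which is the normal equation for $\gamma$.

The model $Y=\varepsilon/g(X)$, with $\varepsilon$ as in Section 5, belongs to $\mathcal M$. In it $\kappa(x)<0$, and so $V(x)>V_0(x)$, at any point with $z(x)=z_0$. ∎
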